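# Actions and One Number Suffice: Efficient Inverse Learning from Inflated Linear Thompson Sampling on Any Compact Action Set

Claude

*Autonomous unpublished manuscript*

## Abstract

An observer watches one run of a linear bandit algorithm and sees its actions but not its rewards. We show that, for linear Thompson sampling, hiding the rewards asymptotically costs the observer at most one number. We assume Gaussian noise, a known sampler with constant variance inflation $\alpha>1$ (or $\alpha=1$ on polytopes), and a reward parameter drawn from any density under which the optimal reward is nonzero. On every compact action set spanning $\mathbb R^d$, a constrained maximum likelihood estimate computed from the actions and the average reward agrees with the demonstrator's own ridge estimate. The difference is a vanishing fraction of a standard error, in all directions at once. The observer therefore recovers the full-data posterior in total variation. If the observer is told the optimal reward instead, and $d\ge2$, its Euclidean error is asymptotically equal to the demonstrator's. The extra number cannot be dropped when the model has an intercept.

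## 1 INTRODUCTION

Inverse reinforcement learning (IRL) infers a reward function from behavior [Ng and Russell, 2000]. An optimal agent reveals little, because many rewards share an optimal action. A learning agent reveals more, because its persistence with an action depends on how good that action looks [Russell, 1998].

Guo et al. [2022] made this precise for multi-armed bandits, and Guha et al. [2024] took it to linear bandits. Given the optimal reward and one run of Phased Elimination, the estimator of Guha et al. has error $\mathcal O(T^{-(\omega-1)/(2\omega)})$. The action set must satisfy density and shape conditions, which determine $\omega$. Their lower bound has order $\sqrt{d/T}$ and would apply even to an observer who saw the rewards.

This leaves a basic question open. *How much accuracy is lost by not seeing the rewards, and does the loss depend on the geometry of the action set?*

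We answer it for linear Thompson sampling. Geometry determines how fast the demonstrator learns, and the observer keeps pace on every compact action set. Our results hold in fixed dimension as $T\to\infty$, for Gaussian noise and a known demonstrator. They require constant variance inflation $\alpha>1$, or $\alpha=1$ on a polytope, and a reward parameter that has a density and a nonzero optimal reward.

**Contributions.**

- We show that the likelihood of the actions is log-concave in the reward parameter (Lemma 4.1). Our estimator maximizes a ridge-penalized version of it under one linear constraint.
- We give an exact first-order expansion of this estimator around the estimate that uses all rewards (Theorem 4.1). The actions and the average reward are asymptotically sufficient (Corollary 4.1). With the optimal reward as side information and $d\ge2$, the ratio of the two Euclidean errors tends to one (Corollary 4.2).
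- We prove that the actions alone are not sufficient when the model has an intercept (Theorem 5.1).

The difficulty is that the design matrix can grow like $T$, $\sqrt T$ and $\log T$ in different directions of one instance. On a general action set no limit for it is available. Our proof uses convexity and does not need one.

## 2 RELATED WORK

**Learning from a learner.** Jacq et al. [2019] infer rewards from a sequence of improving policies. Guo et al. [2022] obtain order-optimal estimators for UCB and successive elimination with independent arms. Guha et al. [2024] is the closest earlier work, and we follow its setting with a different demonstrator. Petriconi et al. [2026] recover a randomized learner's internal gap estimates with finitely many arms. They use estimates of its sampling probabilities, on rounds where these are bounded below. We observe only realized actions, whose probabilities may vanish.

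**Inference after adaptive experiments.** Chen and Andrews [2023] study batched experiments with finitely many arms. For Thompson sampling, they show that only the last batch and one scalar remain informative after conditioning on the exact assignment *probabilities*. They also use the polyhedral form of selection events. Our theorem finds a similar one-scalar phenomenon for realized actions on arbitrary compact sets. Han [2026] and Fan et al. [2025] describe limiting designs for Thompson sampling with independent arms and for LinUCB on the ball, respectively.

**Thompson sampling and tools.** Variance inflation is standard in linear Thompson sampling [Agrawal and Goyal, 2013, Abeille and Lazaric, 2017], although those analyses let it grow with time. Treating a perturbed maximizer as the gradient of a smoothed support function goes back at least to Abernethy et al. [2014]. Lemma B.2 uses the Brownian representation familiar from stochastic localization [Eldan, 2013]. Other tools are credited where they are used.

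## 3 PROBLEM FORMULATION

### 3.1 STOCHASTIC LINEAR BANDITS

The action set $\mathcal A\subset\mathbb R^d$ is compact and spans $\mathbb R^d$. Write $|\cdot|$ for the Euclidean norm, $\|v\|_M^2=v^\top Mv$, and $L=\max_{a\in\mathcal A}|a|$. The support function
$$h(v)=\max_{a\in\mathcal A}\langle a,v\rangle$$
is convex and Lipschitz. For almost every $v$, the maximizer is unique and equals $\nabla h(v)$.

Action $a_t$ earns reward $x_t=\langle a_t,\theta^*\rangle+\eta_t$, with independent $\eta_t\sim N(0,1)$. Let $\mu^*=h(\theta^*)$, $a^*=\nabla h(\theta^*)$ and $\Delta_t=\mu^*-\langle a_t,\theta^*\rangle$. The averages of the first $t$ actions and rewards are $\bar a_t$ and $\bar x_t$.

### 3.2 FORWARD ALGORITHM

> **Algorithm 1: Linear Thompson Sampling**
> **Input:** $\lambda>0$, $\alpha\ge1$. Set $V_0=\lambda I$ and $m_0=0$. For $t=1,2,\dots$:
> 1. Draw $\tilde\theta_t$ from $Q_{t-1}=N(m_{t-1},\alpha V_{t-1}^{-1})$.
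> 2. Play $a_t=\nabla h(\tilde\theta_t)$ and receive $x_t$.
> 3. Set $V_t=V_{t-1}+a_ta_t^\top$ and $m_t=V_t^{-1}\sum_{s\le t}a_sx_s$.

### 3.3 INVERSE PROBLEM

The observer knows $\mathcal A,\lambda,\alpha$ and the noise law. It sees $a_1,\dots,a_T$ and one number $\hat\mu$, such as $\bar x_T$ or $\mu^*$. It can compute $V_T$ but not $m_T$.

Our benchmark is the identity
$$\|\hat\theta-m_T\|_{V_T}=\sup_{v\ne0}\frac{|\langle v,\hat\theta-m_T\rangle|}{\|v\|_{V_T^{-1}}}.$$
The right side is the largest disagreement with the demonstrator over all linear functionals, measured in the demonstrator's standard errors.

**Assumption 3.1.**

1. *The parameter $\theta^*$ is drawn from a law $\pi$ with a Lebesgue density, and $\mu^*\neq0$ almost surely.*
2. *Either $\alpha>1$, or $\alpha=1$ and $\operatorname{conv}\mathcal A$ is a polytope.*

Neither party needs to know $\pi$. The condition on $\mu^*$ is automatic when $0\notin\mathcal A$, since $\nabla h=0$ almost everywhere on $\{h=0\}$.

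Let $\mathbb P$ be the law of the whole run, and let $\mathcal F_t$ be generated by the first $t$ actions and rewards. We also use the reference law $\mathbb P_0$, under which $\theta^*\sim N(0,\lambda^{-1}I)$. Under $\mathbb P_0$, the law of $\theta^*$ given $\mathcal F_t$ is $N(m_t,V_t^{-1})$. Because $\mathbb P\ll\mathbb P_0$, tightness and convergence in probability pass from $\mathbb P_0$ to $\mathbb P$.

The symbol $\mathbb E$ refers to $\mathbb P_0$ unless stated otherwise. Constants $C$ depend only on $d,L,\lambda,\alpha$ and on any fixed exponent or window ratio $K$ in the statement.

## 4 INVERSE ESTIMATOR AND MAIN RESULT

### 4.1 THE ESTIMATOR

Let $\nu_V$ be the law of $\nabla h(v)$ for $v\sim N(0,\alpha V^{-1})$. If the mean of $v$ is moved to $m$, the action has $\nu_V$-density
$$p_V(a\mid m)=\mathbb E_{v\sim N(0,\alpha V^{-1})}\Big[e^{(\langle v,Vm\rangle-\|m\|_V^2/2)/\alpha}\,\Big|\,\nabla h(v)=a\Big].$$
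Put $m_t(x)=V_t^{-1}\sum_{s\le t}a_sx_s$. Integrating out the hidden rewards gives the likelihood of the actions, up to a factor free of $\theta$:
$$\mathcal L_T(\theta)=\int_{\mathbb R^T}\prod_{t=1}^Tp_{V_{t-1}}\big(a_t\mid m_{t-1}(x)\big)\,e^{-(x_t-\langle a_t,\theta\rangle)^2/2}\,dx .$$

> **Algorithm 2: Inverse Estimator**
> **Input:** $a_1,\dots,a_T$ and $\hat\mu$. If $\bar a_T=0$, return $0$. Otherwise return
> $$\hat\theta_T=\arg\max\Big\{\log\mathcal L_T(\theta)-\tfrac\lambda2|\theta|^2\;:\;\langle\bar a_T,\theta\rangle=\hat\mu\Big\}.$$

Our first lemma shows that this is a strongly concave program.

**Lemma 4.1 (Concavity).** *Almost surely, each function $m\mapsto\log p_{V_t}(a_{t+1}\mid m)$ is smooth, and its negative Hessian lies between $0$ and $V_t/\alpha$. Consequently $\log\mathcal L_T$ is finite and concave.*

### 4.2 WHAT THE ACTIONS REVEAL

Let $J_t$ be that negative Hessian at the realized $m_t$. Perturbing the rewards by $y\in\mathbb R^T$, with the actions held fixed, moves $m_t$ by
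$$\delta_t=\delta_t(y)=V_t^{-1}\sum_{s\le t}a_sy_s .$$
Given $\theta^*$ and the actions, the negative log-density of the noise has Hessian form
$$G_T(y)=|y|^2+\sum_{t<T}\|\delta_t(y)\|_{J_t}^2 .$$
Perturbations with small $G_T$ are those the observer cannot rule out. We show that they hardly affect the demonstrator's comparisons between actions. Let $b_t=\mathbb E[a_{t+1}\mid\mathcal F_t]$.

**Lemma 4.2 (Current comparisons).** *For every $\alpha\ge1$, there are $\mathcal F_t$-measurable matrices $0\preceq P_t\preceq CV_t^{-1}$ such that*
$$\langle v,\delta_t(y)\rangle^2\le C\|v\|_{P_t}^2G_T(y)\quad\text{for all }v,\ y\text{ and }t\le T,$$
*and*
$$\sum_{t\ge0}\mathbb E\|a_{t+1}-b_t\|_{P_t}^2\le C .$$

With $V_t^{-1}$ in place of $P_t$, the sum may diverge. The lemma says that the actions reveal the moving mean $m_t$ faster than new rewards can move it.

We also need comparisons with recent actions. These could become invisible if the demonstrator abandoned an action abruptly. Define
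$$o_{t,K}=\frac1t\sum_{t/K<s\le t}(a_s-b_t).$$

**Lemma 4.3 (Recent comparisons).** *Under Assumption 3.1(2), for every power of two $K\ge2$, we have $\sum_{t\ge1}\|o_{t,K}\|_{P_t}^2<\infty$ almost surely under $\mathbb P_0$.*

A deterministic energy argument then shows that only one direction can remain hidden. Let
$$W_T=V_T^{1/2}(m_T-\theta^*),\qquad \bar W_T=\mathbb E[W_T\mid\theta^*,a_1,\dots,a_T].$$
Let $\Pi_T$ be the orthogonal projection onto the complement of $V_T^{-1/2}\bar a_T$.

**Lemma 4.4 (One hidden direction).** *Under Assumption 3.1(2),*
$$\mathbb E\big[\,|\Pi_T(W_T-\bar W_T)|^2\,\mathbf 1\{\mu^*\ne0\}\big]\to0 .$$

### 4.3 MAIN RESULT

**Theorem 4.1.** *Suppose Assumption 3.1 holds and $\hat\mu=\bar x_T+O_{\mathbb P}(T^{-1/2})$. Then*
$$\Big\|\hat\theta_T-m_T-\frac{\hat\mu-\bar x_T}{\mu^*}\,\theta^*\Big\|_{V_T}\to0\quad\text{in }\mathbb P\text{-probability}.$$

**Corollary 4.1 (Sufficiency).** *Under Assumption 3.1, take $\hat\mu=\bar x_T$. Then, in $\mathbb P$-probability,*
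$$\|\hat\theta_T-m_T\|_{V_T}\to0,\qquad\big\|\mathbb P(\theta^*\in\cdot\mid\mathcal F_T)-N(\hat\theta_T,V_T^{-1})\big\|_{\mathrm{TV}}\to0 .$$
*Moreover, $\|\hat\theta_T-\theta^*\|_{V_T}^2$ converges in law to $\chi^2_d$.*

Thus the observer asymptotically attains the full-data Bayes risk for every bounded loss. It can also report confidence ellipsoids whose coverage under $\mathbb P$ is asymptotically exact.

The next corollary uses the side information of Guo et al. [2022] and Guha et al. [2024].

**Corollary 4.2 (Known optimal reward).** *Under Assumption 3.1, Theorem 4.1 applies with $\hat\mu=\mu^*$. In that case $\hat\theta_T$ is consistent, and for $d\ge2$,*
$$\frac{|\hat\theta_T-\theta^*|}{|m_T-\theta^*|}\to1\quad\text{in }\mathbb P\text{-probability}.$$

## 5 INFORMATION-THEORETIC LOWER BOUND

The side information cannot be removed in general. The following result covers multi-armed bandits and every linear model with an intercept.

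**Theorem 5.1.** *Let $\alpha\ge1$ and let $\theta^*$ have a Lebesgue density. Suppose some $u$ satisfies $\langle a,u\rangle=1$ for all $a\in\mathcal A$. Then every estimator $\check\theta_T$ based on the actions alone satisfies $\|\check\theta_T-\theta^*\|_{V_T}\to\infty$ in $\mathbb P$-probability.*

## 6 DISCUSSION

For the demonstrators studied here, inverse learning with one extra number is asymptotically as accurate as forward learning. No density or curvature condition on the action set is needed.

The result has limits:

- It gives no rate for the remainder and does not assert convergence at every fixed $\theta^*$.
- The objective is concave, but we do not bound the cost of evaluating it.
- We do not cover non-Gaussian noise, or inflation that grows with time.
- The case $\alpha=1$ remains open beyond polytopes. Our proof of Lemma 4.3 needs a moment of order above one for the growth of $V_t$, and inflation supplies that moment.

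## REFERENCES

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- M. Abeille and A. Lazaric. Linear Thompson sampling revisited. *Electron. J. Stat.*, 2017.
- J. Abernethy, C. Lee, A. Sinha and A. Tewari. Online linear optimization via smoothing. COLT, 2014.
- S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.
- L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows*, 2nd ed. Birkhäuser, 2008.
- H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- D. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.*, 1973.
- J. Chen and I. Andrews. Optimal conditional inference in adaptive experiments. arXiv:2309.12162, 2023.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
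- W. Fan, K. Tan and Y. Wei. Statistical inference under adaptive sampling with LinUCB. arXiv:2512.00222, 2025.
- E. Guha, J. James, K. Acharya, V. Muthukumar and A. Pananjady. One shot inverse reinforcement learning for stochastic linear bandits. UAI, 2024.
- W. Guo, K. K. Agrawal, A. Grover, V. Muthukumar and A. Pananjady. Learning from an exploring demonstrator: optimal reward estimation for bandits. AISTATS, 2022.
- Q. Han. Thompson sampling: precise arm-pull dynamics and adaptive inference. arXiv:2601.21131, 2026.
- A. Jacq, M. Geist, A. Paiva and O. Pietquin. Learning from a learner. ICML, 2019.
- T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models. *Ann. Statist.*, 1982.
- E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
- A. Ng and S. Russell. Algorithms for inverse reinforcement learning. ICML, 2000.
- M. Petriconi, N. Menet and C. Vernade. Learning from a bandit learner. arXiv:2610.26103, 2026.
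- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.
- S. Russell. Learning agents for uncertain environments. COLT, 1998.

## A NOTATION TABLE

| Symbol | Meaning |
|---|---|
| $Q_t$, $b_t$ | Sampling law and mean action after $t$ rounds |
| $w_t^2$ | $\Vert a_t\Vert^2_{V_{t-1}^{-1}}$, which is at most $L^2/\lambda$ |
| $\sigma_t^2$ | $\mathbb E[w_{t+1}^2\mid\mathcal F_t]$ |
| $q_t$ | $V_{t-1}^{-1}a_t/\sqrt{1+w_t^2}$, so that $q_tq_t^\top=V_{t-1}^{-1}-V_t^{-1}$ |
| $\kappa_{s,t}$ | $\operatorname{tr}(V_s^{-1}V_t)$ |
| $f_t$ | $\langle a_t,\delta_{t-1}\rangle$, for a perturbation $y$ |
| $\zeta_t$ | $(y_t-f_t)/\sqrt{1+w_t^2}$ |

## B TECHNICAL LEMMAS

In the first two lemmas, $\varphi:\mathbb R^d\to\mathbb R$ is convex and Lipschitz, $\xi$ has the standard Gaussian law $\gamma$, and $X=\nabla\varphi(\xi)$.

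### B.1 CONDITIONING ON A MAXIMIZER

When $X$ takes finitely many values, conditioning on it restricts a Gaussian to a convex set. In general the conditioning event has probability zero, and we use optimal transport.

**Lemma B.1.** *Almost surely, $\operatorname{Cov}(\xi\mid X)\preceq I$.*

*Proof.* Let $\nu$ be the law of $X$. Suppose $\mathrm{KL}(\rho\|\gamma)<\infty$ and $\nabla\varphi$ also pushes $\rho$ to $\nu$. We claim that $\gamma$ and $\rho$ have a coupling $(\xi,\xi')$ with
$$\nabla\varphi(\xi)=\nabla\varphi(\xi'),\qquad \mathbb E|\xi-\xi'|^2\le2\,\mathrm{KL}(\rho\|\gamma).\tag{1}$$

Let $X_\epsilon\sim\nu*N(0,\epsilon I)$. Let $\xi_\epsilon,\xi'_\epsilon$ be its images under the quadratic-cost optimal maps to $\gamma$ and $\rho$. Write $\rho_s$ for the law of $(1-s)\xi_\epsilon+s\xi_\epsilon'$. The functional $\int\rho_s\log\rho_s$ is convex in $s$ [Ambrosio et al., 2008, Proposition 9.3.9]. Adding half the second moment gives
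$$0\le\mathrm{KL}(\rho_s\|\gamma)\le s\,\mathrm{KL}(\rho\|\gamma)-\tfrac12s(1-s)\,\mathbb E|\xi_\epsilon-\xi'_\epsilon|^2 .$$
Divide by $s$ and let $s\to0$. Then take a subsequential weak limit of $(X_\epsilon,\xi_\epsilon,\xi'_\epsilon)$ as $\epsilon\to0$.

Limits of optimal couplings are optimal [ibid., Proposition 7.1.3]. By Brenier's theorem, the only optimal coupling of $\gamma$, or of $\rho$, with $\nu$ is the one induced by $\nabla\varphi$. This proves (1).

Now put $\Sigma=\operatorname{Cov}(\xi\mid X)$ and fix $M<\infty$. On the event
$$\{\lambda_{\max}(\Sigma)>1,\ \mathbb E[e^{|\xi|}\mid X]\le M\},$$
let $u(X)$ be a top unit eigenvector of $\Sigma$. Set $u(X)=0$ elsewhere. Define $\rho$ by tilting each conditional law of $\xi$ given $X$ by $e^{s\langle u(X),\xi\rangle}$ and renormalizing it. This preserves the law of $X$.

By (1) and Jensen's inequality, the mean squared shift of the conditional means is at most $2\,\mathrm{KL}(\rho\|\gamma)$. Divide by $s^2$ and let $s\to0$. The moment bound justifies dominated convergence, and we obtain $\mathbb E|\Sigma u|^2\le\mathbb E\langle u,\Sigma u\rangle$. Hence the event is null for every $M$. □

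### B.2 VARIANCE AND INFORMATION OF A MAXIMIZER

Set
$$Y=X-\mathbb EX,\qquad H=\mathbb E[Y\xi^\top],\qquad\mathcal I=\operatorname{Cov}(\mathbb E[\xi\mid X]).$$
The matrix $\mathcal I$ is the Fisher information in $X$ about a shift of $\xi$. Parts (a) and (b) below show that a direction in which $X$ varies must also be one about which $X$ is informative.

**Lemma B.2.** *The matrix $H$ is symmetric and positive semidefinite. For all vectors $u,e$ and affine functions $\ell$:*

*(a)* $u^\top Hu\le\big(\mathbb E\langle u,Y\rangle^2\cdot u^\top\mathcal Iu\big)^{1/2}$;

*(b)* $|\mathbb E\langle u,Y\rangle\langle e,Y\rangle|\le4\,(u^\top Hu)^{1/2}\,\|Y\|_{L^3}^{1/2}\,\|\langle e,Y\rangle\|_{L^3}$;

*(c)* $\mathbb E|\langle u,Y\rangle|\le2\,(u^\top Hu\cdot\operatorname{tr}H)^{1/2}$;

*(d)* $\operatorname{tr}H\le\sqrt{2d}\,\|\varphi-\ell\|_{L^2(\gamma)}$.

*Proof.* Gaussian integration by parts gives $H=\mathbb E[(\xi\xi^\top-I)(\varphi-\ell)(\xi)]$. This is the Hessian at zero of the Gaussian smoothing of $\varphi$, so $H\succeq0$. Cauchy–Schwarz gives (d). Applied to $u^\top Hu=\mathbb E[\langle u,Y\rangle\langle u,\mathbb E[\xi\mid X]\rangle]$, it gives (a).

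For (b), write $\xi=B_1$ for a Brownian motion $B$, and let $\mathbb E_s$ condition on its path up to time $s$. Let $H_s$ be the Hessian at $B_s$ of the convex function $\varphi*N(0,(1-s)I)$. Then $H_s\succeq0$ and $\mathbb EH_s=H$. Itô's formula gives $Y=\int_0^1H_s\,dB_s$. Moreover,
$$H_se=\frac{\mathbb E_s[\langle e,Y\rangle(B_1-B_s)]}{1-s}.$$
Bessel's inequality therefore yields
$$|H_se|^2\le\frac{\mathbb E_s\langle e,Y\rangle^2}{1-s},\qquad\|H_s\|_{\rm op}^2\le\frac{\mathbb E_s|Y|^2}{1-s}.$$
By Hölder's and Jensen's inequalities,
$$\mathbb E\,e^\top H_s^3e\le\mathbb E\big[\|H_s\|_{\rm op}|H_se|^2\big]\le(1-s)^{-3/2}\|Y\|_{L^3}\|\langle e,Y\rangle\|_{L^3}^2 .$$
The Itô isometry and Cauchy–Schwarz give
$$|\mathbb E\langle u,Y\rangle\langle e,Y\rangle|=\Big|\int_0^1\mathbb E\,u^\top H_s^2e\,ds\Big|\le\int_0^1(u^\top Hu)^{1/2}(\mathbb E\,e^\top H_s^3e)^{1/2}ds .$$
Since $\int_0^1(1-s)^{-3/4}ds=4$, part (b) follows.

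For (c), first take $\varphi$ smooth. Apply the Gaussian inequality $\mathbb E|g-\mathbb Eg|\le\sqrt{\pi/2}\,\mathbb E|\nabla g|$ [Pisier, 1986] to $g=\langle u,\nabla\varphi\rangle$. Convexity gives $|\nabla^2\varphi\,u|^2\le(u^\top\nabla^2\varphi\,u)\operatorname{tr}\nabla^2\varphi$, and Cauchy–Schwarz proves (c). For general $\varphi$, mollify. The gradients converge boundedly almost everywhere, so both sides converge. □

### B.3 HYPERCONTRACTIVITY FOR CONVEX FUNCTIONS

The following is a standard consequence of Nelson's theorem.

**Lemma B.3.** *If $g\ge0$ is convex and Lipschitz, $Z$ is a centered Gaussian vector and $\beta>1$, then $\|g(Z)\|_{L^{\beta+1}}\le\|g(\sqrt\beta Z)\|_{L^2}$.*

*Proof.* The Ornstein–Uhlenbeck operator with correlation $\beta^{-1/2}$ is a contraction from $L^2$ to $L^{\beta+1}$ [Nelson, 1973]. By Jensen's inequality, it maps $g(\sqrt\beta\,\cdot)$ to a function that is at least $g$. □

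### B.4 RIDGE REGRESSION IDENTITIES

These facts hold for any bounded action sequence. Part (b) and the determinant bound are classical [Lai and Wei, 1982].

**Lemma B.4.**

*(a) For $r\in(1,2]$, we have $\sum_t a_{t+1}^\top V_t^{-r}a_{t+1}\le C$. Also $\sum_tw_t^4\le C$ and*
$$\sum_{s<k\le t}w_k^2\le C\log\det(V_s^{-1}V_t).$$

*(b) For every $y$, we have $\delta_t=\delta_{t-1}+q_t\zeta_t$ and*
$$\sum_{s\le t}y_s^2-\|\delta_t\|_{V_t}^2=\min_v\Big\{\sum_{s\le t}(y_s-\langle a_s,v\rangle)^2+\lambda|v|^2\Big\}=\sum_{s\le t}\zeta_s^2 .$$
*In particular, $|\zeta|\le|y|$ and $|f|\le C|y|$.*

*(c) For $K\ge1$,*
$$\sum_{t\le T}\Big(\frac1t\sum_{s\le t/K}\langle a_s,\delta_t\rangle\Big)^2\le24K^{-1/2}|y|^2 .$$

*Proof.* (a) Concavity of $\Sigma\mapsto\operatorname{tr}\Sigma^{r-1}$ at $\Sigma=V_t^{-1}$ gives
$$(r-1)\frac{a_{t+1}^\top V_t^{-r}a_{t+1}}{1+w_{t+1}^2}\le\operatorname{tr}V_t^{1-r}-\operatorname{tr}V_{t+1}^{1-r}.$$
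The right side telescopes. For the other claims, use $w_{t+1}^4\le L^2a_{t+1}^\top V_t^{-2}a_{t+1}$ and $\det V_k=(1+w_k^2)\det V_{k-1}$.

(b) The minimizer is $\delta_t$. The recursion and the second equality follow by induction from the Sherman–Morrison formula.

(c) Split the time-$t$ objective in (b), evaluated at $\delta_t$, at a time $s<t$. Its first part is at least the time-$s$ minimum. Thus $\sum_{s<k\le t}(y_k-\langle a_k,\delta_t\rangle)^2\le\sum_{s<k\le t}\zeta_k^2$, and
$$\sum_{s<k\le t}\langle a_k,\delta_t\rangle^2\le2\sum_{s<k\le t}(y_k^2+\zeta_k^2).$$
Take a nonnegative combination of these inequalities over $s$ to obtain
$$\sum_{k\le t}\sqrt k\,\langle a_k,\delta_t\rangle^2\le2\sum_{k\le t}\sqrt k\,(y_k^2+\zeta_k^2).$$
By Cauchy–Schwarz, the $t$-th term in (c) is at most $4K^{-1/2}t^{-3/2}\sum_{k\le t}\sqrt k\,(y_k^2+\zeta_k^2)$. Sum over $t$, using $\sum_{t\ge k}t^{-3/2}\le3k^{-1/2}$. □

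## C THOMPSON SAMPLING PROOFS

We first show that the demonstrator explores every direction and that its squared gaps are small.

**Lemma C.1.** *Let $\alpha\ge1$. Under $\mathbb P_0$, almost surely $V_t^{-1}\to0$ and $m_t\to\theta^*$. Moreover,*
$$\mathbb E\sum_{t\le T}\Delta_t^2\le C\log^2(T+2).$$

*Proof.* The martingale $m_t$ converges, so it is almost surely bounded. Hence there is a random $R$ with $Q_t(|v|\le R)\ge1/2$ for all $t$.

Suppose $\lambda_{\min}(V_t)$ stays bounded. By compactness, some unit vector $u$ has $\sup_tu^\top V_tu<\infty$. Since $\mathcal A$ spans $\mathbb R^d$, we may choose its sign so that $h(u)>0$. Put $s=4LR/h(u)$. At every differentiability point with $|v-su|\le R$,
$$\langle\nabla h(v),u\rangle\ge h(u)-2LR/s=h(u)/2 .$$
Cauchy–Schwarz for the likelihood ratio of a Gaussian shift gives
$$Q_t(|v-su|\le R)\ge\tfrac14e^{-s^2u^\top V_tu/\alpha}.$$
So $u^\top\mathbb E[a_{t+1}a_{t+1}^\top\mid\mathcal F_t]u$ is bounded away from zero. The strong law for bounded martingale differences, applied to each matrix entry, forces $u^\top V_tu\to\infty$. This is a contradiction. Thus $V_t^{-1}\to0$, and the limit of $m_t$ is $\theta^*$.

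For the last claim, optimality of $a_{t+1}$ for $\tilde\theta_{t+1}$ gives
$$\Delta_{t+1}\le\big(\|a^*\|_{V_t^{-1}}+w_{t+1}\big)\|\theta^*-\tilde\theta_{t+1}\|_{V_t}.$$
The square of the last factor has law $(1+\alpha)\chi_d^2$. The posterior density is at most $\alpha^{d/2}$ times that of $Q_t$, so $\mathbb E\|a^*\|^2_{V_t^{-1}}\le C\,\mathbb E\sigma_t^2$. Truncating the chi-square variable at $C\log(t+2)$ gives
$$\mathbb E\Delta_{t+1}^2\le C\log(t+2)\,\mathbb E\sigma_t^2+C(t+1)^{-2}.$$
Sum over $t$ and apply Lemma B.4(a). □

Next we show that the design rarely grows abruptly. For $c\in\operatorname{conv}\mathcal A$, the function $g_c=h-\langle c,\cdot\rangle$ is convex and nonnegative. Define
$$\Psi_t=\min_{c\in\operatorname{conv}\mathcal A}\Big\{\|g_c\|_{L^2(Q_t)}^2+\|c\|_{V_t^{-1}}^2\Big\}.$$
The minimizer is unique by strict convexity, and $\Psi_t>0$.

**Lemma C.2.** *Let $\alpha>1$. Then $\Psi_t$ is a supermartingale. There is $p>1$ such that, for all integers $n,K,T\ge1$,*
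$$\mathbb E\Psi_n\le\frac Cn,\qquad\mathbb E\sum_{n\le t<2n}\sigma_t^2\le C,\qquad\mathbb E\kappa_{n,Kn}^p\le C,\qquad\mathbb E\sum_{t\le T}\Delta_t\le C\sqrt T .$$

*Proof.* **Step 1: comparison with $\sigma_t^2$.** Since $h(v)=\langle\nabla h(v),v\rangle$,
$$\int g_{b_t}\,dQ_t=\int\langle\nabla h(v)-b_t,v-m_t\rangle\,dQ_t\le\sqrt{\alpha d}\,\sigma_t.\tag{2}$$
The Gaussian Poincaré inequality bounds the $Q_t$-variance of $g_{b_t}$ by $\alpha\sigma_t^2$. Also $\|b_t\|_{V_t^{-1}}\le\sigma_t$. Hence $\Psi_t\le C\sigma_t^2$.

**Step 2: supermartingales.** Fix $s$, an $\mathcal F_s$-measurable $c\in\operatorname{conv}\mathcal A$, and $\beta\in(1,\alpha]$. For $t\ge s$, let $N_t$ be the $L^2$ norm of $g_c$ under
$$N\big(m_t,\ \beta V_t^{-1}+(\alpha-\beta)V_s^{-1}\big).$$
Given $\mathcal F_t$ and $a_{t+1}$, the increment $m_{t+1}-m_t$ is centered Gaussian with covariance $V_t^{-1}-V_{t+1}^{-1}$. The quantity $N_{t+1}$ is a nonnegative convex function of this increment. Multiplying the increment by $\sqrt\beta$ and taking the $L^2$ norm returns $N_t$. By Lemma B.3, $N_t^{\beta+1}$ is a supermartingale.

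Apply this for one step with $\beta=\alpha$ and the minimizing $c$. Minkowski's inequality shows that $\Psi_t^{(\alpha+1)/2}$ is a supermartingale. So are its smaller positive powers. Put $r=(\alpha+3)/4>1$, and fix $p\in(1,\min\{r,2\})$.

**Step 3: growth of the design.** Now take $\beta=(\alpha+1)/2$ and let $c$ attain $\Psi_s$. Then $N_k^{2r}$ is a supermartingale for $k\ge s$, and $N_s^2\le\Psi_s$.

Write $\Gamma_k=V_s^{-1}-V_k^{-1}$. The Gaussian defining $N_k$ is the law of $v+Z$, for independent $v\sim Q_k$ and $Z\sim N(0,(\alpha-\beta)\Gamma_k)$. Convexity and nonnegativity give $g_c(v+Z)\ge\langle\nabla h(v)-c,Z\rangle_+$. Therefore
$$\mathbb E\big[\|a_{k+1}\|_{\Gamma_k}^2\mid\mathcal F_k\big]\le CN_k^2+2\Psi_s.\tag{3}$$

Put $S=\sum_{s\le k<t}\|a_{k+1}\|_{\Gamma_k}^2$. Using $x-\log x\ge x/2$, then $\log(1+x)\ge x-x^2/2$ and Lemma B.4(a),
$$\tfrac12\kappa_{s,t}\le\kappa_{s,t}-\log\det(V_s^{-1}V_t)\le d+S+\tfrac12\sum_kw_k^4\le C+S .$$
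Let $\bar S$ be the sum of the conditional expectations in (3). The summands of $S$ are bounded, so $\mathbb E(S-\bar S)^2\le C\,\mathbb E\bar S$. It follows that
$$\|\kappa_{s,t}\|_{L^{p'}}\le C\big(1+(t-s)\|\Psi_s\|_{L^{p'}}\big),\qquad p'\in\{1,p\}.\tag{4}$$

**Step 4: first moments.** Let $\Lambda_n=\sum_{n\le t<2n}\sigma_t^2$. It is the compensator of $\sum_{n<t\le2n}w_t^2$, and that sum is at most $C\log\kappa_{n,2n}$.

Put $\psi(n)=n\,\mathbb E\Psi_n$. Steps 1 and 2, Jensen's inequality and (4) give
$$\psi(2n)\le C\,\mathbb E\Lambda_n\le C\log\big(C(1+\psi(n))\big).$$
Thus $\psi$ is bounded along powers of two. Since $\mathbb E\Psi_n$ is nonincreasing, $\psi$ is bounded everywhere. Hence $\mathbb E\Lambda_n$ and $\mathbb E\kappa_{n,2n}$ are bounded too.

**Step 5: a higher moment.** Every moment of $\log\kappa_{n,2n}$ is now bounded uniformly in $n$. For nonnegative variables and $k\ge1$, the $L^k$ norm of a compensator is at most $C_k$ times that of the original sum [Burkholder, 1973]. So every moment of $\Lambda_n$ is bounded uniformly in $n$.

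By Cauchy–Schwarz,
$$n\Psi_{2n}\le\Big(\sum_{n\le s<2n}\Psi_s\Big)\Big(\frac1n\sum_{n\le s<2n}\frac{\Psi_{2n}}{\Psi_s}\Big).$$
The first factor is at most $C\Lambda_n$. The second has $L^r$ norm at most one by Step 2. Hölder's inequality gives $\|\Psi_{2n}\|_{L^p}\le C/n$, and monotonicity extends this to odd indices. Now (4) bounds $\mathbb E\kappa_{n,Kn}^p$.

**Step 6: regret.** Given $\mathcal F_t$, the action $a_{t+1}$ is independent of $\theta^*$. Jensen's inequality and (2) give
$$\mathbb E[\Delta_{t+1}\mid\mathcal F_t]=\mathbb E[g_{b_t}(\theta^*)\mid\mathcal F_t]\le\int g_{b_t}\,dQ_t\le C\sigma_t .$$
The block $[n,2n)$ therefore contributes at most $C\sqrt{n\,\mathbb E\Lambda_n}\le C\sqrt n$. Sum over dyadic blocks. □

## D INVERSE ESTIMATOR PROPERTIES

Conditionally on $\mathcal F_t$, we apply Lemmas B.1 and B.2 to
$$\varphi(\xi)=\alpha^{-1/2}h\big(m_t+\sqrt\alpha\,V_t^{-1/2}\xi\big),\qquad X=V_t^{-1/2}a_{t+1}.\tag{5}$$
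We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

### D.1 PROOF OF LEMMA 4.1

For $\nu_V$-almost every $a$, the conditional law defining $p_V(a\mid\cdot)$ has all exponential moments. So $p_V(a\mid m)$ is positive and smooth in $m$. Differentiating twice gives
$$-\nabla_m^2\log p_V(a\mid m)=\alpha^{-1}V^{1/2}\big(I-\operatorname{Cov}_m(\xi\mid a)\big)V^{1/2}.\tag{6}$$
Here the sampled parameter is $m+\sqrt\alpha V^{-1/2}\xi$.

The action laws for different $m$ are equivalent. Lemma B.1 thus gives the stated bounds for all rational $m$, outside one null set of actions. Continuity extends them to all $m$.

The integrand of $\mathcal L_T$ is consequently log-concave in $(x,\theta)$. It is integrable in $x$, because each $\log p_V$ lies below an affine function. Marginals of log-concave functions are log-concave [Prékopa, 1973], which proves the lemma. □

### D.2 PROOF OF LEMMA 4.2

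**Step 1: the matrices.** The map $y\mapsto\zeta$ is triangular and invertible. Define
$$\tilde G_t=\sum_{s\le t}(\zeta_s^2+f_s^2)+\sum_{s<t}\|\delta_s\|_{J_s}^2 .$$
Let $P_t$ be the covariance of $\delta_t$ when $(\zeta_1,\dots,\zeta_t)$ has density proportional to $e^{-\tilde G_t/2}$. Equivalently,
$$\|v\|_{P_t}^2=\sup_{\zeta\ne0}\frac{\langle v,\delta_t\rangle^2}{\tilde G_t}.$$
This matrix is $\mathcal F_t$-measurable, and $P_0=0$.

Lemma B.4(b) gives $\tilde G_t\le CG_T$ for $t\le T$. It also gives $\|\delta_t\|^2_{V_t}\le\sum_{s\le t}y_s^2\le c_0\tilde G_t$, where $c_0=2(1+L^2/\lambda)$. These prove the pathwise claims, with $P_t\preceq c_0V_t^{-1}$.

**Step 2: a finite information budget.** Passing from $t$ to $t+1$ adds precision $J_t+a_{t+1}a_{t+1}^\top$ for $\delta_t$. It then adds the independent increment $q_{t+1}\zeta_{t+1}$. Since $J_t^{1/2}P_tJ_t^{1/2}\preceq c_0I$, the Gaussian conditioning formula gives
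$$P_{t+1}\preceq P_t-\frac{P_tJ_tP_t}{1+c_0}+q_{t+1}q_{t+1}^\top.\tag{7}$$

Let $M_t=V_t^{1/2}$. The square root is operator monotone, so $M_{t+1}\succeq M_t$. Hence
$$\begin{aligned}\operatorname{tr}\big((M_{t+1}-M_t)P_{t+1}\big)&\le c_0\operatorname{tr}\big((M_{t+1}-M_t)V_{t+1}^{-1}\big)\\&=c_0\big(\operatorname{tr}V_{t+1}^{-1/2}-\operatorname{tr}V_t^{-1/2}+\|q_{t+1}\|_{M_t}^2\big)\\&\le c_0\|q_{t+1}\|_{M_t}^2 .\end{aligned}$$
Multiply (7) by $M_t$, take traces and telescope. We have $\|q_{t+1}\|^2_{M_t}\le a_{t+1}^\top V_t^{-3/2}a_{t+1}$, which is summable by Lemma B.4(a). Thus $\sum_t\operatorname{tr}(M_tP_tJ_tP_t)\le C$. Taking expectations,
$$\sum_t\mathbb ED_t\le C,\qquad\text{where } D_t=\operatorname{tr}\big(M_tP_t\,\mathbb E_t[J_t]\,P_t\big).\tag{8}$$

**Step 3: from information to variance.** Condition on $\mathcal F_t$ and use (5). Put $R=V_t^{1/2}P_tV_t^{1/2}/c_0$, so that $0\preceq R\preceq I$. Let $e_i$ be an orthonormal eigenbasis of $V_t$, with eigenvalues $v_i$, and put $u_i=Re_i$.

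By (6) and the law of total covariance, $\mathbb E_tJ_t=\alpha^{-1}V_t^{1/2}\mathcal IV_t^{1/2}$. Consequently
$$D_t=\frac{c_0^2}{\alpha}\sum_iv_i^{-1/2}\,u_i^\top\mathcal Iu_i .$$
Define
$$E=\mathbb E_t\|Y\|_R^2=c_0^{-1}\,\mathbb E_t\|a_{t+1}-b_t\|^2_{P_t}.$$
Since $R^2\preceq R$, we have $\mathbb E_t\langle u_i,Y\rangle^2\le E$. Lemma B.2(a) now gives
$$u_i^\top Hu_i\le C\big(E\,v_i^{1/2}D_t\big)^{1/2}.\tag{9}$$

Put $Z=V_t^{-3/8}a_{t+1}$. In conditional norms, $v_i^{1/8}\|\langle e_i,Y\rangle\|_{L^3}\le2\|Z\|_{L^3}$ and $\|Y\|_{L^3}\le C\|Z\|_{L^3}$. Applying Lemma B.2(b) and (9),
$$E=\sum_i\mathbb E_t\langle u_i,Y\rangle\langle e_i,Y\rangle\le C\,E^{1/4}D_t^{1/4}\|Z\|_{L^3}^{3/2}.$$
Rearranging and using Young's inequality gives $E\le C(D_t+\mathbb E_t|Z|^3)$.

Finally, Hölder's inequality in the eigenbasis of $V_t$ gives $|Z|^3\le L\,a_{t+1}^\top V_t^{-9/8}a_{t+1}$. The lemma follows from (8) and Lemma B.4(a). □

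### D.3 PROOF OF LEMMA 4.3

**The case $\alpha=1$.** Almost surely, all actions are vertices of the polytope, and the suboptimal vertices have a positive minimum gap.

Apply Lemma C.1, Markov's inequality and Borel–Cantelli at dyadic times. The number $n_t$ of suboptimal plays up to time $t$ is then almost surely $O(t^{1/4})$. Moreover,
$$\|o_{t,K}\|_{P_t}\le\|a^*-b_t\|_{P_t}+Cn_t/t .$$
Given $\mathcal F_t$, the vectors $a^*$ and $a_{t+1}$ have the same law. Lemma 4.2 therefore makes the first term square summable almost surely. The second term is square summable as well.

**The case $\alpha>1$.** Put $t'=\lfloor t/K\rfloor$ and write
$$o_{t,K}=\frac1t\sum_{t'\le s<t}(a_{s+1}-b_s)+\frac1t\sum_{t'\le s<t}(b_s-b_t).\tag{10}$$
We have $P_t\preceq c_0V_{t'}^{-1}$, and martingale differences are orthogonal. For $t\ge K$, the first term thus has expected squared $P_t$-norm at most $Ct^{-2}\,\mathbb E\kappa_{t',t}\le Ct^{-2}$. It remains to treat the second term.

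**Step 1: bounds on dyadic blocks.** Take $p$ from Lemma C.2 and fix $\varrho\in(1/p,1)$. Write $n=2^j$. By that lemma, Markov's and Ville's inequalities, and Borel–Cantelli, almost surely for all large $j$,
$$\kappa_{n/K,2n}\le j^\varrho,\qquad\sum_{n/K\le t<2n}\sigma_t^2\le j^2,\qquad\sup_{t\ge n}\Psi_t\le\frac{j^2}n.\tag{11}$$

We also need the usual mixture martingale bound [Abbasi-Yadkori et al., 2011]. Let $\pi_t$ be the density of $N(m_t,V_t^{-1})$. Given $\theta^*$, Bayes' rule shows that $\pi_{n/K}(\theta^*)/\pi_t(\theta^*)$ is a mean-one martingale for $t\ge n/K$. By Ville's inequality, with probability at least $1-j^{-2}$, all such $t$ satisfy
$$|W_t|^2\le|W_{n/K}|^2+\log\det(V_{n/K}^{-1}V_t)+4\log j .$$
Since $|W_{n/K}|^2\sim\chi_d^2$, Borel–Cantelli and (11) give $|W_t|^2\le C\log j$ on $[n/K,2n]$, for all large $j$. In particular, $\|m_t-m_s\|_{V_s}^2\le C\log j$ whenever $n/K\le s\le t\le2n$.

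**Step 2: change of measure.** For these $s,t$, we have $V_s\preceq V_t\preceq j^\varrho V_s$. At $v=m_s+\sqrt\alpha V_s^{-1/2}\xi$,
$$\log\frac{dQ_s}{dQ_t}(v)\le\frac{\|v-m_t\|_{V_t}^2}{2\alpha}\le j^\varrho\big(|\xi|^2+C\log j\big).$$
Since $\varrho<1$, the event $\{dQ_s/dQ_t>n^{1/20}\}$ has $Q_s$-probability at most $j^{-4}$ for large $j$.

Put $\ell_t=\int\|\nabla h-b_t\|_{P_t}\,dQ_t$. Split the $Q_s$-integral of the same function over this event and its complement. Cauchy–Schwarz gives
$$\|b_s-b_t\|_{P_t}\le n^{1/20}\ell_t+Cj^{-2}(\sigma_s+\sigma_t).$$
By (11), the squared $P_t$-norms of the second term in (10), summed over $n\le t<2n$, are at most
$$Cn^{1/10}\sum_{n\le t<2n}\ell_t^2+Cj^{-2}.\tag{12}$$

**Step 3: bounding $\ell_t$.** Use the notation of Section D.2. There $E\le\sigma_t^2$ and $v_i\le Ct$. Lemma B.2(d) gives $\operatorname{tr}H\le C\Psi_t^{1/2}$. Lemma B.2(c) and (9) then yield
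$$\mathbb E_t|RY|\le\sum_i\mathbb E_t|\langle u_i,Y\rangle|\le C\Psi_t^{1/4}\big(\sigma_t^2t^{1/2}D_t\big)^{1/4}.$$
Since $\|Y\|_R^2\le|RY|\,|Y|$ and $\mathbb E_t|Y|\le\sigma_t$,
$$\ell_t^2\le c_0\,\mathbb E_t|RY|\;\mathbb E_t|Y|\le C\big(t^{1/2}\Psi_t\big)^{1/4}(\sigma_t^2)^{3/4}D_t^{1/4}.$$
Hölder's inequality and (11) give
$$\sum_{n\le t<2n}\ell_t^2\le Cn^{-1/8}j^2\Big(\sum_tD_t\Big)^{1/4}.$$
The last sum is almost surely finite by (8). Hence (12) is summable over $j$. □

### D.4 PROOF OF LEMMA 4.4

**Step 1: an approximate intercept.** Define
$$\rho_t=\min_z\Big\{\sum_{s\le t}(1-\langle a_s,z\rangle)^2+\lambda|z|^2\Big\}=t-t^2\|\bar a_t\|_{V_t^{-1}}^2 .$$
The minimizer is $z_t=tV_t^{-1}\bar a_t$. On $\{\mu^*\ne0\}$, evaluating the objective at $\theta^*/\mu^*$ gives
$$\rho_t+\|z_t-\theta^*/\mu^*\|_{V_t}^2=\frac{\sum_{s\le t}\Delta_s^2+\lambda|\theta^*|^2}{(\mu^*)^2}.\tag{13}$$
By Lemma C.1, $\sum_t\rho_t/t^2<\infty$ almost surely on this event. Since $\rho_t$ is nondecreasing, also $\rho_t/t\to0$.

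Let $\bar y_t$ be the average of $y_1,\dots,y_t$. Then
$$|\langle\bar a_t,\delta_t\rangle-\bar y_t|=\frac1t\Big|\sum_{s\le t}(\langle a_s,z_t\rangle-1)y_s\Big|\le\frac{\sqrt{\rho_t}}t\,|y|.\tag{14}$$

**Step 2: a pathwise claim.** We show that, almost surely on $\{\mu^*\ne0\}$,
$$\varepsilon_T:=\sup_{G_T(y)\le1}\big|\Pi_TV_T^{1/2}\delta_T(y)\big|^2\to0.\tag{15}$$
Fix a path on which Step 1 and the almost sure conclusions of Lemmas 4.2, 4.3 and C.1 hold. All estimates below are uniform over $T$ and over $y$ with $G_T(y)\le1$.

Put $\mathcal E_t=\|\delta_t\|_{V_t}^2$, which is at most one. Lemma B.4(b) and the corresponding identity for a sample mean give
$$\mathcal E_t-t\bar y_t^2-\big(\mathcal E_{t-1}-(t-1)\bar y_{t-1}^2\big)=\Big(1-\frac1t\Big)(y_t-\bar y_{t-1})^2-\frac{(y_t-f_t)^2}{1+w_t^2}.$$
The sequences $y$, $f$ and $\bar y$ have bounded $\ell^2$ norms, the last by Hardy's inequality. Summing from any $\tau\ge1$ and applying Cauchy–Schwarz,
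$$\mathcal E_T-T\bar y_T^2\le\mathcal E_\tau+C\Big(\sum_{\tau\le t<T}(f_{t+1}-\bar y_t)^2\Big)^{1/2}+C\sup_{t>\tau}w_t^2.\tag{16}$$

To bound the middle term, decompose
$$\begin{aligned}f_{t+1}-\bar y_t={}&\langle a_{t+1}-b_t,\delta_t\rangle-\langle o_{t,K},\delta_t\rangle+\big(\langle\bar a_t,\delta_t\rangle-\bar y_t\big)\\&-\frac1t\sum_{s\le t/K}\langle a_s,\delta_t\rangle+\frac{\lfloor t/K\rfloor}t\langle b_t,\delta_t\rangle .\end{aligned}$$
For fixed $K$, the first three terms are bounded by square-summable sequences that do not depend on $y$ or $T$. This follows from Lemma 4.2, Lemma 4.3 and (14), respectively.

The fourth term has $\ell^2$ norm at most $CK^{-1/4}$ by Lemma B.4(c). In the fifth, substitute $\langle b_t,\delta_t\rangle=f_{t+1}-\langle a_{t+1}-b_t,\delta_t\rangle$. Its $\ell^2$ norm is then at most $C/K$ plus that of the first term.

Given $\epsilon>0$, choose $K$ large and then $\tau_0$ large. Since also $w_t\to0$, the last two terms of (16) total at most $\epsilon$ whenever $\tau\ge\tau_0$.

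It remains to find a time with small $\mathcal E_\tau$. Fix an integer $k\ge4/\epsilon$. Because $V_t^{-1}\to0$, there are times $\tau_0<\dots<\tau_k$ with $V_{\tau_{i+1}}\succeq kV_{\tau_i}$. For $T\ge\tau_k$, one interval $(\tau_i,\tau_{i+1}]$ has $\sum y_t^2\le1/k$. Splitting $\sum_s a_sy_s$ at $\tau_i$ gives
$$\sqrt{\mathcal E_{\tau_{i+1}}}\le\sqrt{\mathcal E_{\tau_i}/k}+\sqrt{1/k}\le2/\sqrt k .$$
Using $\tau=\tau_{i+1}$ in (16), we obtain $\mathcal E_T-T\bar y_T^2\le2\epsilon$.

Finally, $T\|\bar a_T\|^2_{V_T^{-1}}\le1$, and $\bar a_T\ne0$ for large $T$. With (14), this gives
$$|\Pi_TV_T^{1/2}\delta_T|^2=\mathcal E_T-\frac{\langle\bar a_T,\delta_T\rangle^2}{\|\bar a_T\|^2_{V_T^{-1}}}\le\mathcal E_T-T\bar y_T^2+2\sqrt{\rho_T/T}.$$
This proves (15).

**Step 3: conditional variance.** Given $\theta^*$ and the actions, the noise vector has density proportional to $e^{-U}$, where
$$U(\eta)=\tfrac12|\eta|^2-\sum_{t<T}\log p_{V_t}(a_{t+1}\mid m_t).$$
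Here each $m_t$ is affine in $\eta$. By Lemma 4.1, $U$ is smooth and strongly convex. Its Hessian form at the realized noise is $G_T$.

For such a density, the inequality of Brascamp and Lieb [1976] states that
$$\operatorname{Var}\langle c,\eta\rangle\le\mathbb E\big[c^\top(\nabla^2U)^{-1}c\big].$$
We have $W_T=V_T^{1/2}\delta_T(\eta)-\lambda V_T^{-1/2}\theta^*$. Apply the inequality to each coordinate of $\Pi_TW_T$ and average over $\theta^*$ and the actions:
$$\mathbb E\big[|\Pi_T(W_T-\bar W_T)|^2\mathbf 1\{\mu^*\ne0\}\big]\le d\,\mathbb E\big[\varepsilon_T\mathbf 1\{\mu^*\ne0\}\big].$$
Since $\varepsilon_T\le1$, bounded convergence completes the proof. □

### D.5 PROOF OF THEOREM 4.1

We drop the subscript $T$ where convenient. Let $\mathbb E'$ denote expectation given $\theta^*$ and the actions; it is the same under $\mathbb P$ and $\mathbb P_0$.

Write $\theta=\theta^*+V^{-1/2}u$. The penalized full-data likelihood is proportional to $e^{-\|\theta-m_T\|_V^2/2}$. The objective of Algorithm 2, minus its value at $\theta^*$, is therefore
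$$F(u)=\log\mathbb E'e^{\langle u,W\rangle}-\tfrac12|u|^2 .$$
Under $\mathbb P_0$, $W$ is standard Gaussian. Hence $\bar W$ and $\mathbb E'e^{c|W|}$ are $O_{\mathbb P}(1)$ for every fixed $c$.

Let $e$ be the unit vector along $V^{-1/2}\bar a$, and write $u=u_\perp+\tau e$ with $u_\perp=\Pi u$. Uniformly over $|u|\le R$,
$$\Big|\mathbb E'e^{\langle u,W\rangle}-e^{\langle u_\perp,\bar W\rangle}\mathbb E'e^{\tau\langle e,W\rangle}\Big|\le R\,\mathbb E'\Big[|\Pi(W-\bar W)|\,e^{R(|W|+|\bar W|)}\Big].$$
The right side is $o_{\mathbb P}(1)$ by Cauchy–Schwarz and Lemma 4.4. Both terms on the left are at least $e^{-R|\bar W|}$ by Jensen's inequality. Uniformly on bounded sets, we thus have
$$F(u)=\langle u_\perp,\bar W\rangle-\tfrac12|u_\perp|^2+\Big(\log\mathbb E'e^{\tau\langle e,W\rangle}-\tfrac12\tau^2\Big)+o_{\mathbb P}(1).\tag{17}$$

The constraint in Algorithm 2 fixes
$$\tau=\frac{\hat\mu-\langle\bar a,\theta^*\rangle}{\|\bar a\|_{V^{-1}}}.$$
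The numerator is $\hat\mu-\bar x_T+T^{-1}\sum_t\eta_t=O_{\mathbb P}(T^{-1/2})$. Also $T\|\bar a\|^2_{V^{-1}}=1-\rho_T/T\to1$. So $\tau=O_{\mathbb P}(1)$.

On this hyperplane, (17) shows that for each $\epsilon>0$, with probability tending to one, $F$ is larger at $u_\perp=\Pi\bar W$ than anywhere on the sphere of radius $\epsilon$ around it. By concavity, the maximizer lies inside that sphere. Lemma 4.4 then gives $u_\perp=\Pi W+o_{\mathbb P}(1)$ at the maximizer. In the original coordinates,
$$\Big\|\hat\theta_T-m_T-\frac{\hat\mu-\langle\bar a,m_T\rangle}{1-\rho_T/T}\,z_T\Big\|_V=o_{\mathbb P}(1).\tag{18}$$

To simplify (18), pair the normal equations $\sum_ta_t(x_t-\langle a_t,m_T\rangle)=\lambda m_T$ with $\theta^*$:
$$\mu^*T\big(\bar x_T-\langle\bar a,m_T\rangle\big)=\lambda\langle\theta^*,m_T\rangle+\sum_t\Delta_t\eta_t-\sum_t\Delta_t\langle a_t,m_T-\theta^*\rangle .$$
The first term is $O_{\mathbb P}(1)$. The second is a martingale with second moment $\mathbb E\sum_t\Delta_t^2$. The third has absolute value at most $(\sum_t\Delta_t^2)^{1/2}|W|$. Lemma C.1 therefore gives
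$$\langle\bar a,m_T\rangle=\bar x_T+O_{\mathbb P}(T^{-1}\log T).$$
Finally, $\|z_T\|_V\le\sqrt T$, and (13) gives $\|z_T-\theta^*/\mu^*\|_V=O_{\mathbb P}(\log T)$. Substituting these estimates into (18) proves the theorem. □

### D.6 PROOFS OF THE COROLLARIES

*Proof of Corollary 4.1.* The first claim is Theorem 4.1.

Let $\varpi$ be the density of $\pi$ with respect to the Gaussian prior, and put $\varpi_T=\mathbb E[\varpi(\theta^*)\mid\mathcal F_T]$. The $\mathbb P$-posterior has density $\varpi/\varpi_T$ with respect to $N(m_T,V_T^{-1})$. The $\mathbb P$-expectation of their total variation distance is
$$\tfrac12\,\mathbb E|\varpi(\theta^*)-\varpi_T|.$$
This tends to zero by martingale convergence, because Lemma C.1 makes $\theta^*$ measurable with respect to $\mathcal F_\infty$.

Replacing $m_T$ by $\hat\theta_T$ changes the Gaussian by at most $\|\hat\theta_T-m_T\|_{V_T}$ in total variation. This proves the second claim, and the chi-square limit follows from it. □

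*Proof of Corollary 4.2.* We have $\mu^*-\bar x_T=T^{-1}\sum_t(\Delta_t-\eta_t)$. For $\alpha>1$, Lemma C.2 makes this $O_{\mathbb P}(T^{-1/2})$. For a polytope, Lemma C.1 and the positive minimum gap give $\sum_t\Delta_t=O_{\mathbb P}(\log^2T)$, with the same conclusion.

Write $\lambda_T=\lambda_{\min}(V_T)$. Theorem 4.1 gives
$$|\hat\theta_T-m_T|=O_{\mathbb P}(T^{-1/2})+o_{\mathbb P}(\lambda_T^{-1/2}).$$
Consistency follows from Lemma C.1.

The optimal action is almost surely unique. By compactness, for every $\epsilon>0$ there is a finite random $c_\epsilon$ with $|a_t-a^*|\le\epsilon+c_\epsilon\Delta_t$ for all $t$. Hence $V_T/T\to a^*a^{*\top}$ in probability. For $d\ge2$, this gives $\lambda_T=o_{\mathbb P}(T)$, and so $|\hat\theta_T-m_T|=o_{\mathbb P}(\lambda_T^{-1/2})$.

Let $v$ be a unit eigenvector of $V_T$ for $\lambda_T$. Then $\lambda_T^{1/2}|m_T-\theta^*|\ge|\langle v,W_T\rangle|$. Under $\mathbb P_0$, the variable $\langle v,W_T\rangle$ is standard normal, so its reciprocal is $O_{\mathbb P}(1)$. Therefore $|\hat\theta_T-m_T|/|m_T-\theta^*|\to0$ in probability. □

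## E LOWER BOUND PROOFS

*Proof of Theorem 5.1.* Fix $c\in\mathbb R$. We compare the laws of $(a_t,\eta_t)_{t\le T}$ under $\theta$ and $\theta+cu/\sqrt T$.

For the same history of actions and noise, the second parameter raises every reward by $c/\sqrt T$. Since $\sum_{s\le t}a_s=(V_t-\lambda I)u$, it shifts $m_t$ by
$$\frac c{\sqrt T}\big(u-\lambda V_t^{-1}u\big).$$
Adding a multiple of $u$ to a sampled parameter does not change its maximizer. By the chain rule and data processing, the divergence between the two laws is at most
$$\frac{c^2\lambda^2}{2\alpha T}\sum_{t<T}\mathbb E_\theta\|u\|^2_{V_t^{-1}} .$$
Its average over $\theta\sim\pi$ tends to zero, by Lemma C.1 and bounded convergence.

Translation is continuous in $L^1$, so shifting $\pi$ by $cu/\sqrt T$ changes it by $o(1)$ in total variation. With Pinsker's inequality, it follows that the laws of
$$(\theta^*,a_1,\dots,a_T)\qquad\text{and}\qquad(\theta^*-cu/\sqrt T,\,a_1,\dots,a_T)$$
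are $o(1)$ apart in total variation.

Put $Z_T=\sqrt T\langle\bar a_T,\check\theta_T-\theta^*\rangle$. Since $\langle\bar a_T,u\rangle=1$, the laws of $Z_T$ and $Z_T+c$ are $o(1)$ apart for every fixed $c$. Any bounded interval has arbitrarily many disjoint translates, so its probability under $Z_T$ tends to zero. Thus $|Z_T|\to\infty$ in probability.

Finally, $T\|\bar a_T\|^2_{V_T^{-1}}\le1$ gives $\|\check\theta_T-\theta^*\|_{V_T}\ge|Z_T|$. □
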